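# How Much More Is Enough? A Sharp Linkage Threshold for Latent Correspondence in Federated Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that hold anonymous fragments of the same hyperedges can release cross-client co-membership counts without exchanging identifiers. We determine when these counts reveal the latent correspondence. The result covers any family of bounded-order counts, exact or noisy, in which no node is overloaded. It allows polynomially many clients and sparse incidence.

Each count has an explicit capacity. With $m$ hyperedges, all clients are linked once every partition of them into $\ell$ groups is crossed by capacity $(1+\varepsilon)(\ell-1)m\log m$. Linkage is then exact, with high probability, for every hypergraph whose incidences are independently perturbed. A matching converse holds for random typed hypergraphs. For exact pair counts at constant density, the threshold is a packing of $2m$ edge-disjoint spanning trees on the clients.

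We also compute the remaining correspondence entropy at every capacity. For a bounded number of clients, the transition is all-or-nothing, both for individual links and for predicting a remote membership. The main tool is a joint anti-concentration inequality with the sharp exponent for polynomial systems that have more equations than there are hyperedges.

## 1 Introduction

In a federated hypergraph, the nodes are divided among clients and each client sees its own fragment of every hyperedge. Once hyperedge identifiers are removed, the local tables admit many global completions. Yan et al. (2026) introduced this latent-correspondence model. They bounded co-membership statistics over the completions and proved that the multi-client endpoint problem is NP-hard. They also showed that additional information improves a fitted predictor exactly when its label information $\mathcal I_{\rm add}$ exceeds the added fitting error. They did not evaluate $\mathcal I_{\rm add}$ for a specific exchange.

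A natural exchange is a list of the missing co-membership counts. Suppose that two hospitals each record $n_0$ kinds of clinical events for the same $m$ episodes. For every event at the first hospital and every event at the second, they publish the number of episodes containing both. These $n_0^2$ numbers complete the global weighted clique expansion, and none of them names an episode. This raises a question: *when do identifier-free counts determine the identifiers?*

At constant event density, the answer in this example is $m=n_0^2/2$. With slightly fewer episodes, the counts determine every link. With slightly more, no method finds a positive fraction of the links. In general, the answer depends to first order only on how the released information is distributed across partitions of the clients.

A second question follows: *does partial cross-client information give a partial gain in prediction?* For an individual remote membership, it does not. Below the threshold, the two hospitals' counts can remove 99% of the correspondence entropy while supplying a vanishing fraction of the label entropy. Above it, they supply all of it.

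This paper makes four contributions. **First,** we prove a sharp threshold for exact linkage from general families of counts (Theorem 1). **Second,** we give a formula for the residual entropy of the correspondence (Theorem 2). **Third,** we prove a zero-one law for $\mathcal I_{\rm add}$ (Theorem 3). **Fourth,** we derive all three from one nonasymptotic inequality that applies to every wrong completion, from a single transposition to a full rearrangement (Theorem 4). The results are information-theoretic and do not provide an efficient decoder.

## 2 Related Work

**Record linkage and multi-view matching.** Record linkage (Fellegi and Sunter, 1969) and database alignment (Cullina et al., 2018) match rows through correlated attributes. Wee et al. (2026) study several Gaussian views. The closest work is Wang and Hu (2026). For a fixed number of views, they prove that almost exact matching is governed by a minimum over partitions of the views, and they determine which pairs of views can be matched.

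Our criterion has the same partition form. This form goes back to tree packing (Tutte, 1961; Nash-Williams, 1961), hypergraph partition connectivity (Frank et al., 2003), and info-clustering (Chan et al., 2016). In the matching models above, the likelihood factors over objects, so candidate tuples can be tested one at a time. Here the tables may be independent, and every observation is a sum over all objects. The behavior also differs. Exact and partial linkage have one threshold, and exact linkage holds for polynomially many clients.

**Reconstruction from aggregate counts.** In coin weighing, a sum of $m$ bits carries about $\frac12\log m$ nats (Erdős and Rényi, 1963). Grebinski and Kucherov (2000) recover bounded-degree graphs, including matchings, from $O(m)$ freely designed additive queries. Co-membership counts cannot be designed, and they reuse the same columns many times. For two clients and all pairs they form a two-sided sketch of a permutation matrix. Dasarathy et al. (2015) efficiently invert such sketches from $O(m\log^2m)$ entries when the sketching matrices are sparse and random. Kasiviswanathan et al. (2010) reconstruct one secret column from marginals. Bresler et al. (2025) find thresholds for recovering random hypergraphs of fixed rank from their graph projections, without local tables.

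**Anti-concentration.** Optimal Littlewood–Offord bounds are known for one polynomial (Kwan and Sauermann, 2023; Grebennikov, 2026). Local limit theorems for many counts require far more rows than equations (Kuperberg et al., 2017). At our threshold the equations outnumber the rows. We use the Fourier method of Halász (1977), random pinning (Montanari, 2008; Raghavendra and Tan, 2012), and the conditional phases that Rao and Yehudayoff (2018) introduced for one inner product. Our passage from total entropy to individual links is an area argument in the spirit of Reeves et al. (2019).

## 3 Linkage Threshold under Latent Hyperedge Correspondence

### 3.1 Observation model

Let $X\in\{0,1\}^{m\times n}$ record the memberships of $n$ nodes in $m$ hyperedges. Hyperedge $i$ has a type $r_i\in\mathcal R$. A map $z:[n]\to[K]$ assigns nodes to clients. Client $k$ releases a table $T_k$ whose row $\sigma_k(i)$ contains $r_i$ and $(X_{iv})_{z(v)=k}$. The permutations $\sigma_1,\dots,\sigma_K$ are hidden, uniform, and independent of each other and of the hypergraph. The correspondence between clients $k$ and $k'$ is $\sigma_{k'}\sigma_k^{-1}$.

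Let $0<p\le1/2$. We use two models.

- **Smoothed model.** The types are arbitrary and fixed. The entries of $X$ are independent, with arbitrary means in $[p,1-p]$. This includes any fixed hypergraph whose incidences are flipped independently with probability $p$.
- **Typed model.** The hyperedges are i.i.d., with any type distribution and $\log|\mathcal R|=o(\log m)$. Given type $r$, memberships are independent with means $p_{rv}\in[p,\min(C_0p,1-p)]$, for a fixed $C_0$.

Conditioned on its types, the second model is a case of the first.

Let $\mathcal Q$ be a family of distinct node sets, each of size at most $q$ and meeting at least two clients. For $S\in\mathcal Q$, the analyst also receives

$$
Y_S=M(S)+U_S,\qquad M(S)=\sum_{i=1}^m\prod_{v\in S}X_{iv}. \tag{1}
$$

The independent noise $U_S$ is uniform on $\{0,\dots,w_S-1\}$, so $w_S=1$ gives an exact count. The whole release is $\mathcal D=((T_k)_k,(Y_S)_S)$. Logarithms are natural. The *capacity* of a count is

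$$
b_S=\log\frac{\sqrt{mp^{|S|}}}{w_S}. \tag{2}
$$

For $0<\delta<1$, call the release *$\delta$-spread* if

$$
b_S\ge\delta^{-1}\quad(S\in\mathcal Q),\qquad \sum_{S\ni v}b_S\le\delta\,mp^{q-1}\quad(v\in[n]). \tag{3}
$$

For exact counts and constant $p$, one can take $\delta\to0$ whenever every node lies in $o(m/\log m)$ members of $\mathcal Q$. No symmetry or bound on overlaps is required.

A *completion* is a tuple $\pi\in\operatorname{Sym}(m)^K$. Its $j$th hyperedge joins, over all clients $k$, the fragment of true hyperedge $\pi_k(j)$. Its counts are

$$
M^\pi(S)=\sum_j\prod_{v\in S}X_{\pi_{z(v)}(j),v}.
$$

It is *compatible* if $0\le Y_S-M^\pi(S)<w_S$ for all $S\in\mathcal Q$. The analyst can test this condition for any proposed alignment of the tables. The completion links $k$ and $k'$ correctly exactly when $\pi_k=\pi_{k'}$. We do not require types to agree, which only enlarges the compatible class.

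In all asymptotic statements, $m\to\infty$, the order $q$ is fixed, $K\le m^{O(1)}$, and the release is $\delta$-spread with $\delta\to0$. The quantities $n$, $p$, $\mathcal Q$ and $w_S$ may depend on $m$.

### 3.2 Exact multi-client threshold

For a client set $W$ and a partition $\mathcal P$ of $W$, say that $S$ *crosses* $\mathcal P$ if $z(S)\subseteq W$ and $z(S)$ meets at least two blocks. Define

$$
c(\mathcal P)=\frac1{m\log m}\sum_{S\text{ crosses }\mathcal P}b_S,\qquad
\kappa(W)=\min_{|\mathcal P|\ge2}\frac{c(\mathcal P)}{|\mathcal P|-1},\qquad
\kappa(k,k')=\max_{W\ni k,k'}\kappa(W). \tag{4}
$$

**Theorem 1 (Sharp linkage threshold).** Fix $\varepsilon\in(0,1)$.

(a) In the smoothed model, suppose that $\kappa(W)\ge1+\varepsilon$. With probability $1-m^{-\omega(1)}$, every compatible completion satisfies $\pi_k=\pi_{k'}$ for all $k,k'\in W$.

(b) In the typed model, suppose that $\kappa([K])\le1-\varepsilon$. Every estimator recovers the full correspondence with probability $o(1)$.

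(c) In the typed model with $K$ bounded, suppose that $\kappa(k,k')\le1-\varepsilon$. Then

$$
H\big(\sigma_{k'}(1)\mid\sigma_k(1),\mathcal D\big)=(1-o(1))\log m. \tag{5}
$$

Every estimator finds $o(m)$ correct links between $k$ and $k'$ in expectation.

Specifying the correspondence among $\ell$ groups takes about $(\ell-1)m\log m$ nats. Part (a) says that counts reach this bound, although they were not designed as a code. It includes cases in which no two clients could be linked from their own counts. For $W=[K]$, every functional of the global incidence structure becomes point identified. Appendices B.3 and B.5 give the proof. Appendix A shows why (3) and the restriction on $K$ in part (c) are needed.

**Corollary 1 (Pair counts and spanning trees).** Let $p$ be constant. Release exact pair counts, with each node in $o(m/\log m)$ of them. Form a multigraph on the clients with one edge per count, and let $\tau$ be its maximum number of edge-disjoint spanning trees. If $\tau\ge(2+\varepsilon)m$, the correspondence is determined with high probability in the smoothed model. If $\tau\le(2-\varepsilon)m$, every estimator fails with high probability in the typed model.

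**Corollary 2 (All counts of one order).** Let the $K$ clients have equal sizes, with $(n/K)p^{q-1}/\log m\to\infty$. Release all $N$ cross-client counts of order $q$, with common capacity $b\to\infty$. Suppose that

$$
\frac{Nb}{(K-1)m\log m}\to\alpha\in(0,\infty).
$$

If $\alpha>1$, all links are determined with high probability in the smoothed model. If $\alpha<1$, then (5) holds for every pair of clients in any typed model where $p_{rv}$ does not depend on $v$. Both statements allow $K$ to grow.

For exact counts at constant density, the threshold is $N=2(K-1)m$ at every order. For two clients and pair counts with $p=m^{-\gamma}$ and $w_S=\lceil m^\beta\rceil$, where $\gamma>0$, $\beta\ge0$ and $\gamma+\beta<1/2$, it is $N=m/(\frac12-\gamma-\beta)$.

## 4 Value of Additional Cross-client Information

**Residual uncertainty.** Write $\sigma=(\sigma_1,\dots,\sigma_K)$. Partitions in the next theorem are partitions of $[K]$, including the one with a single block.

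**Theorem 2 (Entropy of the latent correspondence).** In the typed model,

$$
H(\sigma\mid\mathcal D)=\Big(\max_{\mathcal P}\{|\mathcal P|-c(\mathcal P)\}+o(K)\Big)m\log m. \tag{6}
$$

Fix $\eta\in(0,1)$ and let $\mathcal P^*$ maximize $(1-\eta)|\mathcal P|-c(\mathcal P)$. Choose clients $k_1,\dots,k_\ell$, one from each block of $\mathcal P^*$. Then

$$
H\big(\sigma_{k_1}(1),\dots,\sigma_{k_\ell}(1)\mid\mathcal D\big)=(1-o(1))\,\ell\log m. \tag{7}
$$

One unit of $m\log m$ in (6) is the arbitrary numbering of the hyperedges. For two clients, the rest decreases linearly with the released capacity until it reaches zero. Equation (7) shows that a single link nevertheless keeps almost all of its entropy up to that point. The proof is in Appendix B.4.

**Label information.** Suppose that client $k$ wants to predict whether one of its hyperedges contains a node $v$ of another client $k'$. The label is $y=X_{1v}$, and the query is the row $\sigma_k(1)$. From the local table alone, the Bayes cross-entropy is $H(y\mid r_1)$. The additional label information of Yan et al. (2026) is therefore

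$$
\mathcal I_{\rm add}=I\big(y;\mathcal D,\sigma_k(1)\mid r_1\big).
$$

**Theorem 3 (Zero-one law for additional information).** In the typed model with $K$ bounded and $p\ge m^{-1/2}$, for every fixed $\varepsilon\in(0,1)$,

$$
\frac{\mathcal I_{\rm add}}{H(y\mid r_1)}\longrightarrow
\begin{cases}
1&\text{if }\kappa(k,k')\ge1+\varepsilon,\\
0&\text{if }\kappa(k,k')\le1-\varepsilon.
\end{cases} \tag{8}
$$

Below the threshold, counts may still help to estimate the population parameters $p_{rv}$. They give no first-order improvement over the local Bayes predictor. An improvement by a constant fraction thus comes together with complete linkage, outside the critical window. The proof is in Appendix B.6.

## 5 Anti-concentration of Wrong Completions

For a completion $\pi$, let $s_S(\pi)$ be the number of $j\in[m]$ for which the values $\pi_k(j)$, $k\in z(S)$, are not all equal. This is the number of hyperedges that $\pi$ splits on $S$.

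**Theorem 4 (Every count contributes its full capacity).** For each $q$ there is a constant $C_q$ with the following property. In the smoothed model, for every $\delta$-spread release, every completion $\pi$, and every $A\ge1$,

$$
\boxed{\;\Pr(\pi\text{ is compatible})\le\exp\Big(-\frac{1-\sqrt\delta}{1+C_qA\delta}\sum_{S\in\mathcal Q}b_S\min\Big\{1,\frac{A\,s_S(\pi)}m\Big\}\Big).\;} \tag{9}
$$

The inequality holds for all $m$, $n$ and $K$. For completions that split many hyperedges, its exponent is the one that independent counts would give.

The difficulty is the scale of the probability. A union bound needs probabilities below $e^{-m\log m}$, while a whole column of $X$ can degenerate at cost $e^{-O(m)}$. We therefore condition on compatibility and measure the resulting distortion by relative entropy. Each count either contributes its capacity, or its loss is charged to the distortion of its columns. Condition (3) ensures that these charges total only a small fraction of the exponent. Appendices B.1 and B.2 give the proof.

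## 6 Conclusion

Spread co-membership counts reveal a latent correspondence as soon as their capacity permits. A partition formula locates the transition and gives the remaining entropy. For boundedly many clients, it also decides when the counts improve the prediction of a remote membership. The critical window and efficient linkage near the threshold are not settled here.

# Appendix

## A Identification Boundaries

**Why node loads must be small.** Take two clients, uniform $X$, and exact pair counts. Use only $\lfloor\frac12\log_2m\rfloor$ nodes of the first client, and pair each with $\lceil10m/\log_2m\rceil$ nodes of the second. Then $\kappa([2])\to5/2$, and every node has total capacity $O(m)$. However, the counts cannot distinguish fragments that agree on the chosen nodes of the first client, and there are at most $\sqrt m$ such patterns. Hence $o(m)$ cannot be replaced by $O(m)$ in (3).

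**Why the pairwise converse restricts $K$.** Take uniform $X$ and put $\xi=2X-1$. Between clients $k$ and $k'$, insert $m^5$ clients with one node each. For each inserted node $x$, release the exact counts of $\{u,x\}$ and $\{x,v\}$, where $u$ and $v$ are fresh nodes of $k$ and $k'$. This release is spread, and the partition into single clients gives $\kappa(k,k')\le1/m$.

The counts and tables determine $G_{ux}=\sum_i\xi_{iu}\xi_{ix}$ and $G_{xv}$. For fragments of hyperedges $i$ and $i'$, the statistic $\xi_{iu}\xi_{i'v}G_{ux}G_{xv}$ has mean $\mathbf 1\{i=i'\}$ and second moment $m^2$. Average it over the $m^5$ independent triples and threshold at $1/2$. Chebyshev's inequality and a union bound show that all links are found with probability at least $1-4/m$. Theorem 1(c) is therefore false for general polynomial $K$, while the joint statement (7) remains true.

## B Proofs

Write $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=\exp(2\pi\mathrm it)$, and $\|t\|=|e(t)-1|$. Thus $\|t\|\le2$, and $\|t\|\ge4|t|$ for $|t|\le1/2$.

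For distinct subsets of an ordered set, write $T'\succ T$ when the largest element of $T\triangle T'$ lies in $T'$. This is a total order. We repeatedly use the Donsker–Varadhan inequality

$$
\mathbb E_Ph\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^h. \tag{10}
$$

### B.1 Successive Prediction of Polynomial Coefficients

If a polynomial is small modulo one under a measure with sufficiently random coordinates, then its coefficients can be predicted in order. The next lemma bounds the *sum* of the squared prediction errors, with no dependence on the number of variables.

**Lemma 1.** For each $j\ge1$ there is a constant $C_j$ with the following property. Let $\nu$ be a probability measure on $\{0,1\}^N$ and let $0<\rho\le1/2$. Put

$$
\epsilon_u=\Pr_{y\sim\nu}\big\{\nu(y_u=1\mid y_1,\dots,y_{u-1})\notin[\rho,1-\rho]\big\}.
$$

For coefficients $\alpha=(\alpha_T)_{T\subseteq[N]}$ in $\mathbb T$, put $f_\alpha(y)=\sum_T\alpha_T\prod_{u\in T}y_u$ and $\mathcal E(\alpha)=\int\|f_\alpha\|^2d\nu$. There are measurable functions $\widehat\alpha_T$ of $(\alpha_{T'})_{T'\succ T}$ such that, for every $\alpha$,

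$$
\sum_{|T|=j}\mathbf 1\Big\{\mathcal E(\alpha)+\sum_{u\in T}\epsilon_u\le\frac{\rho^{j-1}}{C_j}\Big\}\,\|\alpha_T-\widehat\alpha_T\|^2\le C_j\rho^{-j}\mathcal E(\alpha). \tag{11}
$$

*Proof.* We also write $\nu$ for its marginals on initial segments of the coordinates. A *state* consists of a multilinear polynomial $f$ on $\{0,1\}^{N'}$ with $N'\le N$, a function $g:\{0,1\}^{N'}\to\mathbb T$, and a set $B\subseteq\{0,1\}^{N'}$. Its *energy* and *defect* are

$$
E=\int_B\|f-g\|^2d\nu,\qquad \zeta=1-\nu(B).
$$

We first construct one child state for each $u\le N'$.

Write $f=f_0+\sum_uy_uf_u(y_1,\dots,y_{u-1})$. Let $\lambda$ be the restriction of $\nu$ to $B$, and write $\lambda[y]$ for the mass of the cylinder with prefix $y$. For a prefix $y$ of length $u$, let $\psi(y)$ be the $\lambda$-average on this cylinder of

$$
e\Big(\sum_{u'>u}y_{u'}f_{u'}-g\Big),
$$

with $\psi(y)=0$ on a null cylinder. It depends only on $g$, $B$, and $(f_{u'})_{u'>u}$. Orthogonality of the martingale differences of $e(f-g)$ gives

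$$
E=(1-\zeta)|e(f_0)\psi(\varnothing)-1|^2+\sum_u\sum_{y\in\{0,1\}^{u-1}}\frac{\lambda[y0]\lambda[y1]}{\lambda[y]}\big|e(f_u(y))\psi(y1)-\psi(y0)\big|^2, \tag{12}
$$

where null cylinders contribute zero.

For complex numbers $a=|a|e(s)$ and $a'=|a'|e(s')$, the triangle inequality gives

$$
|a-a'|\ge\tfrac12\max(|a|,|a'|)\,\|s-s'\|. \tag{13}
$$

Write $\psi(y)=|\psi(y)|e(\phi(y))$, taking $\phi(y)=0$ when $\psi(y)=0$. The first term of (12) yields

$$
(1-\zeta)\|f_0+\phi(\varnothing)\|^2\le4E. \tag{14}
$$

Put $g_u(y)=\phi(y0)-\phi(y1)$. Let $B_u$ contain the prefixes $y\in\{0,1\}^{u-1}$ with $\nu[y]>0$ that satisfy:

1. $\min(\nu[y0],\nu[y1])\ge\rho\nu[y]$;
2. $\nu[y]-\lambda[y]\le\rho\nu[y]/2$;
3. $\max(|\psi(y0)|,|\psi(y1)|)\ge1/2$.

The child state is $(f_u,g_u,B_u)$, with energy $E_u$ and defect $\zeta_u$. On $B_u$, both $\lambda[y0]$ and $\lambda[y1]$ are at least $\rho\nu[y]/2$, so the weight in (12) is at least $\rho\nu[y]/4$. By (13), the squared modulus in (12) is at least $\|f_u(y)-g_u(y)\|^2/16$.

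Condition 1 fails on $\nu$-mass $\epsilon_u$. Condition 2 fails on mass at most $2\zeta/\rho$. If condition 2 holds and condition 3 fails, the average of $e(f-g)$ on the cylinder has modulus below $1/2$. That cylinder then contributes at least $\lambda[y]/4\ge\nu[y]/8$ to $E$. We obtain

$$
\sum_uE_u\le\frac{64}\rho E,\qquad \zeta_u\le\epsilon_u+\frac{2\zeta}\rho+8E. \tag{15}
$$

Start from $(f_\alpha,0,\{0,1\}^N)$, which has defect zero. For $T=\{u_1>\dots>u_j\}$, take the children $u_1,\dots,u_j$ in turn. The final polynomial has constant coefficient $\alpha_T$. Its function $g$, its set $B$, and its nonconstant coefficients depend only on $(\alpha_{T'})_{T'\succ T}$. Define $\widehat\alpha_T=-\phi(\varnothing)$ in this final state.

By (15), the energies at depth $h$ sum to at most $(64/\rho)^h\mathcal E(\alpha)$. Induction on the depth then bounds the final defect by

$$
C'_j\,\rho^{-(j-1)}\Big(\mathcal E(\alpha)+\sum_{u\in T}\epsilon_u\Big).
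$$

For large $C_j$, this is at most $1/2$ whenever the indicator in (11) equals one. Apply (14) to these final states and sum. $\square$

### B.2 Anti-concentration of Wrong Completions

We prove Theorem 4. Constants $C$ depend only on $q$ and may change between lines.

Fix $\pi$ and let $\mu$ be the product law of $X$. Put $D_S=M(S)-M^\pi(S)$ and $\chi_S=(1-|D_S|/w_S)_+$. Averaging over the noise gives

$$
\Pr(\pi\text{ is compatible})=\mathbb E_\mu\prod_S\chi_S=:e^{-L}.
$$

The matrix $X=0$ shows that $L<\infty$. From now on, $X$ has the conditional law $\nu=e^L\mu\prod_S\chi_S$. Since $\chi_S\le1$, we have $D_{\rm KL}(\nu\|\mu)\le L$.

**Step 1: Fourier variables for each column.** Let $\mathcal Q_v=\{S\in\mathcal Q:\max S=v\}$. For fixed $v$, put $\tau_u=\pi_{z(u)}\pi_{z(v)}^{-1}$. For $S\in\mathcal Q_v$,

$$
D_S=\sum_iX_{iv}a_{iS},\qquad a_{iS}=\prod_{u\in S\setminus v}X_{iu}-\prod_{u\in S\setminus v}X_{\tau_u(i),u}.
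$$

Say that $i$ *splits* $S$ if $\tau_u(i)\ne i$ for some $u\in S\setminus v$. Exactly $s_S=s_S(\pi)$ indices split $S$.

The Fejér kernel $F_S(t)=w_S^{-1}|\sum_{a=0}^{w_S-1}e(at)|^2$ is a probability density on $\mathbb T$. It is bounded by $w_S$, and $\chi_S=\int e(tD_S)F_S(t)\,dt$. Let $F$ be the product of these measures over $\mathcal Q_v$. For $\theta\in\mathbb T^{\mathcal Q_v}$, put $f_i=\sum_S\theta_Sa_{iS}$.

A Bernoulli variable $x$ with mean in $[p,1-p]$ satisfies $|\mathbb Ee(tx)|^2\le1-p\|t\|^2/2$. With the earlier columns fixed, it follows that

$$
\mathbb E_{X_{\cdot v}\sim\mu}\prod_{S\in\mathcal Q_v}\chi_S\le Z_v:=\int\exp\Big(-\frac p4\sum_i\|f_i\|^2\Big)dF(\theta).
$$

Put $\Lambda_v=\mathbb E[-\log Z_v]\ge0$. The definition of $\nu$, followed by (10) for each column, gives

$$
L=\sum_v\mathbb E\Big[\log\frac{\nu(X_{\cdot v}\mid X_{\cdot,<v})}{\mu(X_{\cdot v})}-\sum_{S\in\mathcal Q_v}\log\chi_S\Big]\ge\sum_v\Lambda_v. \tag{16}
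$$

Given $X$, draw $\theta$ with density $Z_v^{-1}\exp(-\frac p4\sum_i\|f_i\|^2)$ relative to $F$. Define

$$
\Delta_S=\mathbb E\,D_{\rm KL}\big(\operatorname{Law}(\theta_S\mid\theta_{\succ S},X)\,\big\|\,F_S\big).
$$

The chain rule gives

$$
\Lambda_v=\frac p4\sum_i\mathbb E\|f_i\|^2+\sum_{S\in\mathcal Q_v}\Delta_S,\qquad I(\theta;X)\le\sum_{S\in\mathcal Q_v}\Delta_S\le\Lambda_v. \tag{17}
$$

**Step 2: Pinning true and completed hyperedges.** Consider $2m$ labeled sets of matrix positions, called *lines*. The true lines are $\{(i,u):u\in[n]\}$ for $i\in[m]$. The completed lines are $\{(\pi_{z(u)}(j),u):u\in[n]\}$ for $j\in[m]$. Each position lies on one line of each kind.

Draw $t$ uniformly from $[1/4,1/2]$, and put each line in a set $P$ independently with probability $t$. This choice is independent of $(X,\theta)$ and is common to all $v$. A position is *pinned* if it lies on a line of $P$. Let $X_P$ be the pinned entries and put $\mathcal A=(t,P,X_P)$.

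For a line $a$, let $\iota_a=\mathbb E_{t,P}\,I(\theta;X_a\mid X_{P\setminus a})$. The derivative of $\mathbb E[I(\theta;X_P)\mid t]$ in $t$ is $\sum_a\mathbb E[I(\theta;X_a\mid X_{P\setminus a})\mid t]$. Integration over $[1/4,1/2]$ gives $\sum_a\iota_a\le4I(\theta;X)\le4\Lambda_v$.

Let $y^i$ be the vector of entries at the distinct positions among $(i,u)$ and $(\tau_u(i),u)$, $u<v$. Then $f_i=f_i(\theta,y^i)$. These positions lie on the true line $a$ and the completed line $a'$ through $(i,v)$. For each $P$,

$$
I(\theta;y^i\mid X_P)\le I(\theta;X_{a'}\mid X_{P\setminus a'})+I(\theta;X_a\mid X_{(P\cup a')\setminus a}).
$$

Given $t$, the event $a'\in P$ has probability at least $1/4$. The right side therefore has mean at most $\iota_{a'}+4\iota_a$. Each line occurs for exactly one $i$, so

$$
\sum_iI(\theta;y^i\mid\mathcal A)\le16\Lambda_v. \tag{18}
$$

Let $\nu_i$ be the law of $y^i$ given $\mathcal A$, and put $\mathcal E_i=\int\|f_i(\theta,y)\|^2d\nu_i(y)$.

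For $0\le h\le4$, apply (10) to $-h/4$ and use $e^{-x}\le1-x/2$ on $[0,1]$. For any two laws $Q_0,Q_1$, this gives $\mathbb E_{Q_0}h\le2\mathbb E_{Q_1}h+8D_{\rm KL}(Q_1\|Q_0)$. Take $h=\|f_i\|^2$, let $Q_1$ be the law of $(\theta,y^i)$ given $\mathcal A$, and let $Q_0$ be the product of its marginals. By (17) and (18),

$$
p\sum_i\mathbb E\mathcal E_i\le C\Lambda_v. \tag{19}
$$

**Step 3: One entropy budget for all columns.** For fixed $P$, expand $D_{\rm KL}(\nu\|\mu)$ by the chain rule. Reveal the pinned entries first, then the remaining entries column by column. Do this twice, once with increasing and once with decreasing row order inside each column.

Let $d_{iu}$ be the sum of the two terms belonging to $(i,u)$, counted as zero when that position is pinned, and averaged over $P$. These numbers do not depend on $v$, and

$$
\sum_{i,u}d_{iu}\le2L. \tag{20}
$$

Order the coordinates of $y^i$ by column. In column $u$, put $(\tau_u(i),u)$ before $(i,u)$ when they differ. Let $\epsilon_{iu}$ be the quantity of Lemma 1 for the measure $\nu_i$, the coordinate $(i,u)$, and $\rho=p/2$.

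Suppose that $(i,u)$ is unpinned. In at least one of the two expansions, all earlier coordinates of $y^i$ are revealed before it. By convexity, removing conditioning can only decrease its expected divergence from its marginal under $\mu$. A Bernoulli law with mean outside $[p/2,1-p/2]$ has divergence at least $p/8$ from any Bernoulli law with mean in $[p,1-p]$. Hence

$$
\mathbb E\big[\epsilon_{iu}\mathbf 1\{(i,u)\text{ is unpinned}\}\big]\le8d_{iu}/p. \tag{21}
$$

**Step 4: Predicting the Fourier variables.** As a polynomial in $y^i$, the function $f_i$ receives two terms from each $S\in\mathcal Q_v$. They have coefficients $\theta_S$ and $-\theta_S$, and supports

$$
T_{iS}=\{(i,u):u\in S\setminus v\},\qquad T'_{iS}=\{(\tau_u(i),u):u\in S\setminus v\}.
$$

Different sets $S$ use different sets of columns. So if $i$ splits $S$, the coefficient of $T_{iS}$ is exactly $\theta_S$.

Our ordering gives $T'_{iS'}\preceq T_{iS'}\preceq T_{iS}$ whenever $S'\preceq S$. All coefficients after $T_{iS}$ are therefore functions of $\theta_{\succ S}$.

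Apply Lemma 1 to $\nu_i$ for $j=1,\dots,q-1$. For every $i$ that splits $S$, it gives a predictor $\widehat\theta_{iS}$ that depends only on $(\mathcal A,\theta_{\succ S})$. For a sufficiently small $c_q>0$, put

$$
\Gamma_{iS}=\Big\{\mathcal E_i+\sum_{u\in S\setminus v}\epsilon_{iu}\le c_qp^{|S|-2}\Big\},\qquad R_{iS}=\mathbf 1_{\Gamma_{iS}}\|\theta_S-\widehat\theta_{iS}\|^2.
$$

Then (11) gives

$$
\sum_{S\in\mathcal Q_v:\ i\text{ splits }S}p^{|S|}R_{iS}\le Cp\,\mathcal E_i. \tag{22}
$$

Let $N_{iS}$ be the event that no position of $T_{iS}$ is pinned. It involves at most $q$ lines, so $\Pr(N_{iS})\ge2^{-q}$. Markov's inequality and (21) give

$$
\Pr(\Gamma_{iS}^c\mid N_{iS})\le\frac C{p^{q-1}}\Big(p\,\mathbb E\mathcal E_i+\sum_{u\in S}d_{iu}\Big). \tag{23}
$$

**Step 5: From prediction to divergence.** Put $\omega_S=\delta mp^{|S|}$ and

$$
G_S=\log(\sqrt{\omega_S}/w_S)=b_S-\tfrac12\log(1/\delta).
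$$

Since $b_S\ge1/\delta$ and $1+\log x\le x$, we have $(1-\sqrt\delta)b_S\le G_S-1$ and $G_S\le b_S$.

For any $x_0\in\mathbb T$, the function $h(x)=(G_S-\omega_S\|x-x_0\|^2)_+$ satisfies

$$
\int e^hF_S\le1+\sqrt{\omega_S}\int_{\mathbb R}e^{-16\omega_Sx^2}dx\le2.
$$

Fix an index $i$ that splits $S$. Apply (10) conditionally on $(t,P,X,\theta_{\succ S})$, with $x_0=\widehat\theta_{iS}$, and average given $N_{iS}$. The divergence averages to $\Delta_S$, because $(t,P)$ is independent of $(X,\theta)$. Also $h(\theta_S)\ge G_S\mathbf 1_{\Gamma_{iS}}-\omega_SR_{iS}$. With (23), this gives

$$
(1-\sqrt\delta)b_S\le\Delta_S+\frac{Cb_S}{p^{q-1}}\Big(p\,\mathbb E\mathcal E_i+\sum_{u\in S}d_{iu}\Big)+C\delta mp^{|S|}\,\mathbb ER_{iS}. \tag{24}
$$

For $s_S>0$, multiply (24) by $\min(1/s_S,A/m)$. Sum over the $s_S$ splitting indices, over $S\in\mathcal Q_v$, and over $v$. The three terms on the right are bounded as follows.

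- The first sums to at most $\sum_S\Delta_S\le L$, by (16) and (17).
- The second sums to at most $CA\delta(\sum_v\Lambda_v+\sum_{i,u}d_{iu})\le CA\delta L$, by (3), (19), (16) and (20).
- The third sums to at most $CA\delta\sum_v\Lambda_v\le CA\delta L$, by (22), (19) and (16).

Therefore

$$
(1-\sqrt\delta)\sum_Sb_S\min\{1,As_S/m\}\le(1+CA\delta)L,
$$

which is (9). $\square$

### B.3 Exact Identification above the Threshold

We prove Theorem 1(a). Discard the clients outside $W$ and all counts that involve them. We first extract a fractional tree packing from (4).

Let $d$ assign a weight in $[0,1]$ to each pair of clients. For a spanning tree $\mathsf T$ on $W$, let $d(\mathsf T)$ be its total weight. Put

$$
\Psi(d)=\frac1{m\log m}\sum_Sb_S\max_{k\ne k'\in z(S)}d_{kk'}.
$$

Let $\mathcal P_t$ be the partition into components of the graph $\{kk':d_{kk'}\le t\}$. If $S$ crosses $\mathcal P_t$, its maximum in $\Psi(d)$ exceeds $t$. Hence

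$$
\Psi(d)\ge\int_0^1c(\mathcal P_t)\,dt\ge\kappa(W)\int_0^1(|\mathcal P_t|-1)\,dt=\kappa(W)\min_{\mathsf T}d(\mathsf T),
$$

where the equality follows from Kruskal's algorithm.

For a distribution $\lambda$ on trees, $\Psi(d)-\kappa(W)\mathbb E_\lambda d(\mathsf T)$ is continuous, convex in $d$, and affine in $\lambda$. Both variables range over compact convex sets. By the minimax theorem (Sion, 1958), one distribution $\lambda$ satisfies

$$
\Psi(d)\ge\kappa(W)\,\mathbb E_\lambda d(\mathsf T)\quad\text{for all }d. \tag{25}
$$

Let $h_{kk'}$ be the Hamming distance between $\pi_k$ and $\pi_{k'}$. Then $s_S(\pi)\ge h_{kk'}$ for $k,k'\in z(S)$. Take $A=\delta^{-1/2}$ and $d_{kk'}=\min(1,Ah_{kk'}/m)$. For large $m$, Theorem 4, (25), and Jensen's inequality give

$$
\Pr(\pi\text{ is compatible})\le\mathbb E_\lambda\prod_{kk'\in\mathsf T}m^{-(1+\varepsilon/2)\min(m,Ah_{kk'})}. \tag{26}
$$

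Renumbering the completed hyperedges does not affect compatibility, so fix one $\pi_k$ to be the identity. For each tree, the relative permutations along its edges then range freely over $\operatorname{Sym}(m)^{|W|-1}$.

No permutation moves exactly one point, and at most $m^s$ move exactly $s$ points. The sum of (26) over all wrong completions is thus at most $(1+x)^{|W|-1}-1$, where

$$
x=\sum_{s=2}^mm^{s-(1+\varepsilon/2)\min(m,As)}\le2m^{-2(A-1)}+m^{1-\varepsilon m/2}.
$$

Since $A\to\infty$ and $|W|\le m^{O(1)}$, this sum is $m^{-\omega(1)}$. $\square$

### B.4 Residual Entropy

We prove Theorem 2. Two operations preserve the typed model.

*Merging.* Reveal the relative permutations inside every block of a partition. Each block becomes one client, in the row order of a chosen representative. The revealed permutations are independent of this merged instance. Counts inside a block are functions of its table plus independent noise, so they can be discarded.

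*Deleting.* Reveal the row indices of the first $t$ hyperedges at all clients. Remove these rows and subtract their contributions from the counts. The result is an instance with $m-t$ hyperedges, independent of the removed information. If $m-t=\Omega(m)$, each $b_S$ changes by $O(1)=o(b_S)$, and the release is $O(\delta)$-spread.

**Lower bound in (6).** An integer random variable with variance $V$ has entropy at most $\frac12\log(2\pi e(V+1/12))$. Here $\operatorname{Var}Y_S\le m(C_0p)^{|S|}+w_S^2=O(mp^{|S|})$. Therefore

$$
H(Y_S)-\log w_S\le b_S+O(1)=(1+o(1))b_S. \tag{27}
$$

Merge along a partition $\mathcal P$. Given the type columns, the other entries of the merged tables are independent of the $|\mathcal P|$ remaining permutations. The tables thus carry at most $|\mathcal P|m\log|\mathcal R|$ nats about these permutations. The counts add at most the sum of (27) over crossing sets. Hence

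$$
H(\sigma\mid\mathcal D)\ge|\mathcal P|(\log m!-m\log|\mathcal R|)-(1+o(1))c(\mathcal P)m\log m.
$$

A maximizer in (6) has $c(\mathcal P)\le K$, which proves the lower bound.

**Upper bound in (6).** Every $\sigma'$ in the support of the posterior gives a compatible completion $(\sigma_k^{-1}\sigma'_k)_k$. Bounding entropy by the logarithm of the support size and applying Jensen's inequality gives

$$
H(\sigma\mid\mathcal D)\le\log\sum_{\pi\in\operatorname{Sym}(m)^K}\Pr(\pi\text{ is compatible}).
$$

Take $A=\delta^{-1/2}$. For each $\pi$, join $k$ and $k'$ when $h_{kk'}<m/A$, and let $\mathcal P$ be the partition into components. Every crossing set has $s_S\ge m/A$. Theorem 4, applied conditionally on the types, bounds the probability for $\pi$ by $\exp(-(1-o(1))c(\mathcal P)m\log m)$.

Choose a rooted spanning forest of this graph. There are at most $K^K$ rooted forests. Given the forest, each root has $m!$ possible permutations. Each other client has at most $m^{m/A+1}$ choices given its parent. Thus

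$$
\frac{H(\sigma\mid\mathcal D)}{m\log m}\le\max_{\mathcal P}\{|\mathcal P|-(1-o(1))c(\mathcal P)\}+K\Big(\frac1A+\frac1m+\frac{\log K}{m\log m}\Big).
$$

A maximizer here has $c(\mathcal P)\le2K$. This proves (6).

**Proof of (7).** Merge along $\mathcal P^*$, with representatives $k_1,\dots,k_\ell$. Let $\sigma^*$ and $\mathcal D^*$ denote the merged permutations and release. Put $c^*=c(\mathcal P^*)$. Comparison with the one-block partition gives $c^*\le\ell$. By (6) for the merged instance,

$$
H(\sigma^*\mid\mathcal D^*)\ge(\ell-c^*-o(\ell))m\log m.
$$

Let $J_i=(\sigma_{k_1}(i),\dots,\sigma_{k_\ell}(i))$ and $t=\lceil\eta m\rceil$. Delete the first $t$ hyperedges and apply (6) again. Partitions of the merged clients are coarsenings of $\mathcal P^*$, and each has $c(\mathcal P)\le c^*$. Maximality of $\mathcal P^*$ gives

$$
H(\sigma^*\mid\mathcal D^*,J_1,\dots,J_t)\le((1-\eta)\ell-c^*+o(\ell))m\log m.
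$$

Subtract the two bounds. By subadditivity and exchangeability of the hyperedges,

$$
t\,H(J_1\mid\mathcal D^*)\ge H(J_1,\dots,J_t\mid\mathcal D^*)\ge(\eta\ell-o(\ell))m\log m.
$$

Finally, $H(J_1\mid\mathcal D^*)\le H(J_1\mid\mathcal D)\le\ell\log m$. $\square$

### B.5 Failure of Linkage and the Two Corollaries

*Proof of Theorem 1(b) and (c).* Use (7) with $\eta=\varepsilon/2$. If $\ell\ge2$, the chain rule gives

$$
\frac1{\ell-1}\sum_{a=2}^\ell H\big(\sigma_{k_a}(1)\mid\sigma_{k_1}(1),\mathcal D\big)=(1-o(1))\log m. \tag{28}
$$

By Fano's inequality, a link with conditional entropy $(1-o(1))\log m$ is guessed correctly with probability $o(1)$. By exchangeability, the expected number of correct links for that pair of clients is $o(m)$.

If $\kappa([K])\le1-\varepsilon$, some partition has a larger value of $(1-\eta)|\mathcal P|-c(\mathcal P)$ than the one-block partition. Hence $\ell\ge2$, and the largest term of (28) proves (b).

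Refining a block $W$ of $\mathcal P^*$ by a partition $\mathcal P_W$ changes the objective by $(1-\eta)(|\mathcal P_W|-1)-c(\mathcal P_W)$. This change is nonpositive, so every block with at least two clients has $\kappa(W)\ge1-\eta$. Clients with $\kappa(k,k')\le1-\varepsilon$ therefore lie in different blocks. Choose them as $k_1$ and $k_2$. For bounded $K$, every term of (28) equals $(1-o(1))\log m$, since none exceeds $\log m$. This proves (c). $\square$

*Proof of Corollary 1.* Let $e(\mathcal P)$ count the edges between blocks. The Tutte–Nash-Williams theorem states that

$$
\tau=\Big\lfloor\min_{|\mathcal P|\ge2}\frac{e(\mathcal P)}{|\mathcal P|-1}\Big\rfloor.
$$

Every count has $b_S=(\frac12+o(1))\log m$. Thus the release is spread and $\kappa([K])=(1+o(1))\tau/(2m)+O(1/m)$. Apply Theorem 1. $\square$

*Proof of Corollary 2.* Each node has total capacity $qNb/n=O(Km\log m/n)=o(mp^{q-1})$, so the release is spread.

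The number of released sets inside any $j$ clients has the form $N_j=\sum_{h=2}^qa_h\binom jh$ with $a_h\ge0$. Each ratio $\binom jh/(j-1)$ is nondecreasing for $j\ge2$. Hence $N_j\le N(j-1)/(K-1)$. At least $N(|\mathcal P|-1)/(K-1)$ sets therefore cross any partition, with equality for the partition into single clients. This gives $\kappa([K])\to\alpha$.

For $\alpha>1$, apply Theorem 1(a). For $\alpha<1$, take $0<\eta<1-\alpha$. The partition into single clients then maximizes $(1-\eta)|\mathcal P|-c(\mathcal P)$, so (28) holds with $\ell=K$. Its terms are equal by symmetry. $\square$

### B.6 Zero-one Law for Label Information

We prove Theorem 3. Let $h_2$ denote binary entropy. By concavity, $h_2(p)\le h_2(p_{rv})\le C_0h_2(p)$. Also $h_2(p)\ge p\log2\ge m^{-1/2}\log2$.

Suppose first that $\kappa(k,k')\ge1+\varepsilon$. By Theorem 1(a), the label can be read from table $T_{k'}$ with error probability $m^{-\omega(1)}$. Fano's inequality gives $H(y\mid\mathcal D,\sigma_k(1))=o(h_2(p))$, as required.

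Now suppose that $\kappa(k,k')\le1-\varepsilon$. Put $t=\lfloor\varepsilon m/2\rfloor$, $y_i=X_{iv}$, and $\mathcal G=(\sigma_k,r_1,\dots,r_m)$. Given $\mathcal G$, the labels are independent, and the law of $y_i$ depends only on $r_i$. With exchangeability, this gives

$$
\mathcal I_{\rm add}\le I(y_1;\mathcal D\mid\mathcal G)\le\frac1tI(y_1,\dots,y_t;\mathcal D\mid\mathcal G).
$$

By (27) and (3), omitting the counts that contain $v$ reduces the last mutual information by at most $o(mp)$.

Let $\xi=(\xi_j)_{j\le m}$ be column $v$ of $T_{k'}$. Let $\mathcal W_i$ consist of $\mathcal G$, all row indices of hyperedges $1,\dots,i-1$, and the release with $\xi$ and the counts containing $v$ omitted. The pair $(\mathcal W_i,\xi)$ determines $y_1,\dots,y_{i-1}$. The chain rule therefore gives

$$
\mathcal I_{\rm add}\le o(p)+\frac1t\sum_{i\le t}\big[H(y_i\mid r_i)-H(y_i\mid\mathcal W_i,\xi)\big]. \tag{29}
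$$

After deleting $i-1\le\varepsilon m/2$ hyperedges, the new value of $\kappa(k,k')$ is at most $(1-\varepsilon)/(1-\varepsilon/2)+o(1)$. It stays bounded away from one, so (5) applies. In any typed instance, $\sigma_k$ is independent of $(\mathcal D,\sigma_{k'}\sigma_k^{-1})$, by exchangeability. Conditioning on all of $\sigma_k$ thus does not change the entropy in (5). The types are determined by $\sigma_k$ and $T_k$. It follows that

$$
H(\sigma_{k'}(i)\mid\mathcal W_i)=(1-o(1))\log m\quad\text{uniformly in }i\le t. \tag{30}
$$

Put $P_j=\Pr(\sigma_{k'}(i)=j\mid\mathcal W_i)$, and call $j$ *heavy* if $P_j>m^{-2/3}$. There are at most $m^{2/3}$ heavy rows. If their expected total mass is $\beta$, the entropy in (30) is at most $\log2+(1-\beta/3)\log m$. Hence $\beta=o(1)$.

Given $\mathcal W_i$, the entries of $\xi$ are independent of each other and of $\sigma_{k'}(i)$. Every row with $P_j>0$ has type $r_i$, so its entry has mean $p_*=p_{r_iv}$. The $i$th bracket in (29) equals

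$$
\mathbb E\,D_{\rm KL}\Big(\operatorname{Ber}\Big(\sum_jP_j\xi_j\Big)\,\Big\|\,\operatorname{Ber}(p_*)\Big).
$$

Use convexity to treat each heavy row separately and the other rows together. The heavy rows contribute at most $\beta C_0h_2(p)$.

If the other rows have total mass $\lambda>0$, bound their divergence by the $\chi^2$ divergence. Their weighted average has mean $p_*$ and variance $p_*(1-p_*)\sum_j(P_j/\lambda)^2$, with the sum taken over these rows. They therefore contribute at most $\lambda\sum_j(P_j/\lambda)^2\le m^{-2/3}$.

Both contributions are $o(h_2(p))$. Equation (29) gives $\mathcal I_{\rm add}=o(H(y\mid r_1))$. $\square$
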